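\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formal}{Theorem 1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Freezing the Labels: A Short Proof of Exact Deletion for Written Pipelines, and Why the Rounds Can Be Checked Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that labels its own training data looks hard to unlearn, because one changed label can alter every later round. \citet{source} showed that a ridge pipeline with model selection and self-training still admits exact deletion. Their proof follows retraining through two inductions, and one of them alternates between a claim about labels and a claim about weights. We prove the whole theorem without either argument, with the same constants, costs and storage. First, one identity repairs a stored sum for \emph{any} new weights, so the deletion rule is retraining itself with a cheaper subroutine. Second, we refit every round with its \emph{old} labels. These refits do not depend on each other, and when the margins are large they satisfy the equations that define retraining. The same argument gives a strictly stronger certificate within the same cost bound.
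\end{abstract}

\section{Introduction}

A deletion is \emph{exact} when its result is the model we would have trained had the deleted records never been there \citep{ginart}. For a ridge fit this is easy, since the data enter only through sums \citep{cao}. It is less clear for a pipeline that also chooses a hyperparameter and then trains on its own predictions. The main theorem of \citet[Theorem~1]{source} settles this case. It gives exact rules that revisit only borderline points, and \emph{certificates}, which are tests showing that a choice has not changed.

The longest part of their proof concerns self-training. To bound how far the new weights move, they need to know that the labels have not changed. To know that, they need a bound on the weights of the round before. This suggests two questions.
\begin{enumerate}
\item Must a proof of exactness track the stored sums from round to round?
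\item Must the weight bound for one round wait for the labels of the earlier rounds?
\end{enumerate}

\paragraph{No, for the exact rules.} The recheck of borderline points is correct for every weight matrix, wherever it came from. So it can be proved once, with no reference to rounds or to retraining.

\paragraph{No, for the certificate.} We do not estimate the retrained weights at all. We write down a candidate for them that obeys the bounds unconditionally, and check it by substitution.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A shorter proof of the full theorem} (statement in Appendix~\ref{app:formal}, proof in Appendix~\ref{app:proofs}). It assumes only basic linear algebra.
\item \textbf{A stronger certificate from the same lines} (Remark~\ref{rem:stronger}). It also applies when the selected ridge strength changes.
\end{enumerate}

\section{Background: the pipeline, and what has to be proved}

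\paragraph{The four stages.} The data $D$ consist of a labelled set $L$, an unlabelled pool $U$ and a validation set $V$.
\begin{enumerate}
\item \textbf{Write.} Each point $z$ gets a feature vector $\phi_z$ from a map chosen without data.
\item \textbf{Fit.} A ridge regression is solved on $L$ for each strength in a fixed list.
\item \textbf{Select.} The fit with the best accuracy, or the least squared error, on $V$ becomes $W_0$.
\item \textbf{Augment.} Given weights $X$, label the pool with $X$ and refit on $L\cup U$. Call the result $\Phi(X)$. The pipeline computes $W_{r+1}=\Phi(W_r)$ for $k$ rounds and returns $W_k$.
\end{enumerate}
The map $\Phi$ sees $X$ only through the labels that $X$ gives to the pool.

\paragraph{The target.} A request removes a set $F\subseteq D$. Primes mark retraining on what is left, so the task is to compute the end of the sequence $W'_{r+1}=\Phi'(W'_r)$ from stored information. The \emph{margin} of a point is the lead of its best class over the next one, divided by $\|\phi_z\|$.

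\section{Exact deletion without following the rounds}\label{sec:idea}

\paragraph{Step 1: a stored sum can be repaired for any weights.} Apart from plain sums, the pipeline needs two things from the data: the number of correct validation points, and the sum of the pool features in each predicted class. Both are \emph{tallies} $M_S(X)$, meaning sums over a set $S$ whose terms depend on $X$ only through the predicted labels. Going from $W$ to $X$ can change a label only in the set $C$ of points with margin at most $\sqrt2\|X-W\|$. Hence
\[
M_S(X)=M_S(W)+M_C(X)-M_C(W).
\]
On the validation set this gives the new accuracy. On the pool it evaluates $\Phi'(X)$. A rule that iterates this evaluation is running the retraining recursion, so it is exact.

\paragraph{Step 2: freeze the labels, then substitute.} Apply the \emph{new} map to the \emph{old} weights:
\[
Z_0=W'_0,\qquad Z_{r+1}=\Phi'(W_r).
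\]
We call this the \emph{frozen run}. If the ridge strength is unchanged, $Z_r$ is the fit that gave $W_r$, with the same targets and fewer points. So the ordinary bound for one ridge fit controls $\|Z_r-W_r\|$, for each $r$ separately. If the margins are large compared with these distances, then $Z_r$ and $W_r$ label the pool alike, and
\[
\Phi'(Z_r)=\Phi'(W_r)=Z_{r+1}.
\]
The frozen run therefore satisfies the definition of retraining.

\paragraph{The result.} These two steps prove the following theorem, whose precise form is in Appendix~\ref{app:formal}.

\begin{theorem}[\citealp{source}; informal]\label{thm:main}
With fixed features and a fixed tie order, every request can be answered with exactly the retrained model.
\begin{enumerate}
\item[(a)] \emph{Fit} needs only the stored sums and the deleted points.
\item[(b)] \emph{Select} needs only sums under squared error. Under accuracy it also rescores the validation points of small margin.
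\item[(c)] \emph{Augment} relabels only the pool points of small margin. If a certificate shows that there are none, its cost is independent of the size of the dataset.
\end{enumerate}
\end{theorem}

The theorem and its algorithms belong to \citet{source}. Our two estimates, for a margin and for a ridge fit, are standard and also appear in their paper; we prove both in a few lines. What is new here is the way the theorem is deduced from them.

\section{Comparison with the original proof}

\subsection{What has become simpler?}

The only earlier proof we know is the original one \citep[Appendices~B.1 and~B.2]{source}. Table~\ref{tab:compare} sets the two side by side. The only fact we use that links different rounds is that a recursion and a starting point determine a sequence. No bound and no invariant is carried along it.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{2.7cm}p{7cm}p{5.6cm}@{}}
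\toprule
claim & original proof & this proof\\\midrule
margin estimate & two cases: the label flips, or it stays & one inequality\\
accuracy selection & argued separately from self-training & the repair identity\\
per-point rule & an induction matching the stored sums with those of retraining & the same identity\\
worst-case certificate & another induction, in which equal labels give a weight bound and that bound excludes a flip in the next round & unconditional bounds for the frozen run, then one substitution\\
\bottomrule
\end{tabular}
\caption{Where the proofs differ. The ridge estimate and the operation counts are the same in both.}\label{tab:compare}
\end{table}

\subsection{Is anything lost?}

No, and something is gained. The frozen run can be computed from stored sums and the deleted points before we know whether it is correct. So $\|Z_r-W_r\|$ can be measured instead of bounded. The resulting test passes whenever the original one does, and sometimes when it does not (Remark~\ref{rem:stronger}).

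\section{Related work}

\paragraph{Exact deletion.} Deletion by subtracting from sums is due to \citet{cao}, and \citet{ullah} study unlearning for learners that make adaptive queries to their data. The quantised $k$-means of \citet{ginart} stores every iteration and checks that a deletion leaves the rounded centroids unchanged. It is the closest relative of Step~2 that we know in unlearning; in our setting the iterates move and only the labels stay fixed. \citet{jayraj} handle a different discrete stage, data curation. We add a shorter argument for selection and self-training.

\paragraph{Skipping points with large margins.} \citet{koc} maintain the labels of a changing linear classifier by revisiting only points near its boundary. \citet{elkan} and \citet{hamerly} speed up $k$-means, without changing its output, by keeping bounds that loosen as the centres move. \citet{okumura} bound predictions after a small change to the data, and \citet{zhao} certify computed ridge heads from residuals and margins. Step~1 is this familiar idea written as an identity between sums.

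\paragraph{Checking a candidate.} \citet{song} view a sequential computation as a triangular system and solve it by Jacobi iteration. The frozen run is one Jacobi sweep started at the old run. Fixing the discrete part of a solution, solving for the rest and verifying consistency is also the pattern of the primal--dual witness method \citep{wainwright}. We apply that pattern to pseudo-labels.

\section{Limitations}
\emph{Size of the gain.} The original proof is already elementary. We simplify its structure and keep its two estimates. \emph{Arithmetic.} Like the original, our proof assumes exact arithmetic and counts a $d\times d$ eigendecomposition as $O(d^3)$ operations. \emph{Practice.} \citet{source} report that their certificate seldom passes on large pools. We ran no experiments, and the stronger test may also fail there. \emph{Scope.} We do not revisit their other results, such as those on output scores and probes.

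\section{Conclusion}
Self-training makes each round depend on the one before, but the estimates in the proof need not do so. One identity gives both exact rules and the selection certificate. One substitution gives the self-training certificate.

\section*{Impact Statement}
A shorter proof makes a deletion guarantee easier to audit. The guarantee concerns the returned model only. As \citet{source} show, someone who sees the model before and after a request may still learn what was deleted.

\appendix
\section{Formal statements}\label{app:formal}

\subsection{Notation and the pipeline}

Let $D$ be the disjoint union of $L$, $U$ and $V$. Each point has a feature vector $\phi_z\in\R^d$, given by a map that does not depend on $D$, and $R=\max_z\|\phi_z\|$. Points of $L\cup V$ have labels $y_z\in\{e_1,\dots,e_c\}$, stored as class indices. Vectors carry the Euclidean norm and matrices the operator norm. Fix strengths $\lambda_h>0$ for $h\in H$, a pool weight $w\ge0$, a number of rounds $k\ge1$, and an order for breaking each kind of tie.

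For $X\in\R^{d\times c}$, put $\ell_z(X)=e_j$, where $j$ is the position of the largest entry of $X^\top\phi_z$. Let $g_z(X)$ be that entry minus the second largest. The margin is $\mu_X(z)=g_z(X)/\|\phi_z\|$, or $\infty$ if $\phi_z=0$. For a set $S$ define
\[
G_S=\sum_{z\in S}\phi_z\phi_z^\top,\quad
B_S=\sum_{z\in S}\phi_zy_z^\top,\quad
N_S(X)=\sum_{z\in S}y_z^\top\ell_z(X),\quad
P_S(X)=\sum_{z\in S}\phi_z\ell_z(X)^\top .
\]
A \emph{tally} is any sum $M_S(X)=\sum_{z\in S}f_z(\ell_z(X))$ with fixed functions $f_z$. The count of correct predictions $N$ and the label sum $P$ are tallies.

The pipeline fits $W_h=(G_L+\lambda_hI)^{-1}B_L$ and selects the $h^\star$ with the highest score. The score is either $s_h=-\sum_{v\in V}\|W_h^\top\phi_v-y_v\|^2$ or the accuracy $N_V(W_h)/|V|$; an empty validation set makes all scores equal. With $\bar A=G_L+wG_U+\lambda_{h^\star}I$, it then runs
\begin{equation}\label{eq:run}
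W_0=W_{h^\star},\qquad W_{r+1}=\Phi(W_r),\qquad \Phi(X)=\bar A^{-1}\bigl(B_L+wP_U(X)\bigr),
\end{equation}
and returns $\A(D)=W_k$. The pseudo-label of $u$ in round $r\ge1$ is $\ell_u(W_{r-1})$.

For a request $F\subseteq D$ and a set $S$, write $S'=S\setminus F$. On other symbols a prime denotes the value in the pipeline run on $D'$, and $h'$ is the candidate selected there. Put $\Delta_h=W'_h-W_h$ and $\Delta_r=W'_r-W_r$.

\subsection{The deletion theorem}

\paragraph{The two states.} The compact state $T(D)$ consists of $G_L,B_L,G_U,G_V,B_V$, all $W_h$ and $W_r$, and, for $0\le r<k$, the sum $P_U(W_r)$ and a number $\tilde m_r\le\min_{u\in U}g_u(W_r)$. We also count the scalars $h^\star$, $R$ and $|V|$, which the original statement uses without listing. The full state $T^+(D)$ also has the features of $U\cup V$, the labels of $V$, the correctness bit and margin of each $v\in V$ under each $W_h$, and the label and margin of each $u\in U$ under each $W_r$ with $r<k$.

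\begin{formal}[\citealp{source}]
The following hold for every $F\subseteq D$.
\begin{enumerate}
\item[(a)] \emph{Fit.} We have $W'_h=(G_L-G_{F\cap L}+\lambda_hI)^{-1}(B_L-B_{F\cap L})$. All these matrices can be found in $O(|F|d^2+d^3+|H|d^2c)$ operations.

\item[(b)] \emph{Select.} Under squared error, $s_h=-\tr(W_h^\top G_VW_h)+2\tr(W_h^\top B_V)-|V|$. So the $W'_h$ and the updated sums determine $h'$ in $O(|H|d^2c)$ operations.

Under accuracy, $\ell_v(W'_h)\ne\ell_v(W_h)$ implies $\mu_{W_h}(v)\le\sqrt2\|\Delta_h\|$, and
\[
\|\Delta_h\|\le\delta_h:=\frac{\sum_{z\in F\cap L}\|\phi_z\|\,\|W_h^\top\phi_z-y_z\|}{\lmin(G_{L'})+\lambda_h}.
\]
Below, $\|\Delta_h\|$ may be used in place of $\delta_h$. Let $C_h=\{v\in V':\mu_{W_h}(v)\le\sqrt2\delta_h\}$ and $c_h=|C_h|$.
\begin{itemize}
\item \emph{Certificate.} Let $V'\ne\emptyset$ and $a_h=N_{V'}(W_h)/|V'|$. If $a_{h^\star}-c_{h^\star}/|V'|>a_h+c_h/|V'|$ for all $h\ne h^\star$, then $h'=h^\star$.
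\item \emph{Exact rule.} In every case, rescoring just $C_h$ for each $h$ gives the new accuracies, and hence $h'$.
\end{itemize}

\item[(c)] \emph{Augment.} All rounds share the matrix $\bar A'=\bar A-G_{F\cap L}-wG_{F\cap U}+(\lambda_{h'}-\lambda_{h^\star})I$, which involves no pseudo-label and is factorised once.
\begin{itemize}
\item \emph{Worst-case certificate.} Assume $h'=h^\star$ and let $E=F\cap(L\cup U)$. Let $(w_z,t_z^{(r)})$ be $(1,y_z)$ on $L$ and $(w,\ell_z(W_{r-1}))$ on $U$. Put $\delta^{(0)}=\delta_{h^\star}$ and
\[
\delta^{(r)}=\frac{\sum_{z\in E}w_z\|\phi_z\|\,\|W_r^\top\phi_z-t_z^{(r)}\|}{\max\bigl(\lambda_{h^\star},\ \lmin(\bar A)-\sum_{z\in E}w_z\|\phi_z\|^2\bigr)}\qquad(r\ge1).
\]
If $\tilde m_r>\sqrt2R\delta^{(r)}$ for $0\le r<k$, then every remaining pool point keeps all its pseudo-labels, and the numbers $\tilde m_r-\sqrt2R\delta^{(r)}$ can serve as the new $\tilde m_r$. The test and the new model take $O(|F|d^2+d^3+kd^2c+k|F|dc)$ operations.
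\item \emph{Per-point rule.} Start with $X=W'_{h'}$ and repeat the following for $r=0,\dots,k-1$. Use $X$ to relabel those $u\in U'$ with $\mu_{W_r}(u)\le\sqrt2\|X-W_r\|$. Correct $P_{U'}(W_r)$ by a rank-one term for each changed label, and call the result $\hat P$. Replace $X$ by $\bar A'^{-1}(B_{L'}+w\hat P)$. Then $X$ takes the values $W'_0,\dots,W'_k$, whether or not $h'=h^\star$. In particular the thresholds equal $\sqrt2\|\Delta_r\|$.
\end{itemize}

\item[(d)] \emph{Consequence.} A deterministic procedure computes $\A(D\setminus F)$ from $F$ and $T^+(D)$. It is an exact deletion operation \citep{ginart} and achieves $(0,0)$-unlearning \citep{sekhari}. The state $T(D)$ has $O(d^2+(|H|+k)dc)$ entries, and $T^+(D)$ has $O((|U|+|V|)(d+|H|+k))$ more. If selection is by squared error and the worst-case certificate passes, then $F$ and $T(D)$ suffice.
\end{enumerate}
\end{formal}

As in the original, the cost in (c) takes $h'=h^\star$ as given. Finding $h'$ is charged to (a) and (b).

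\section{Proofs}\label{app:proofs}

\subsection{Two estimates}

\begin{lemma}[Repair]\label{lem:repair}
Let $\|X-W\|\le\rho$. If $\mu_W(z)>\sqrt2\rho$, then $\ell_z(X)=\ell_z(W)$ and $g_z(X)\ge g_z(W)-\sqrt2\rho\|\phi_z\|$. Hence every tally satisfies
\begin{equation}\label{eq:repair}
M_S(X)=M_S(W)+M_C(X)-M_C(W),\qquad C=\{z\in S:\mu_W(z)\le\sqrt2\rho\}.
\end{equation}
\end{lemma}
\begin{proof}
If $\phi_z=0$, the scores of $z$ do not depend on the weights. Otherwise let $e_j=\ell_z(W)$. For each $i\ne j$ we have $\|e_j-e_i\|=\sqrt2$, so
\[
\phi_z^\top X(e_j-e_i)=\phi_z^\top W(e_j-e_i)+\phi_z^\top(X-W)(e_j-e_i)\ge g_z(W)-\sqrt2\rho\|\phi_z\|>0 .
\]
Thus $j$ wins under $X$ by at least this amount. So the terms outside $C$ cancel in $M_S(X)-M_S(W)$.
\end{proof}

\begin{lemma}[Fixed targets]\label{lem:ridge}
Let $KW=\sum_zw_z\phi_zt_z^\top$, where $K=\lambda I+\sum_zw_z\phi_z\phi_z^\top$, $\lambda>0$ and $w_z\ge0$. Drop a set $E$ from both sums, and let $\hat K$ and $Z$ be the resulting matrix and solution. Then
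\[
\|Z-W\|\le\frac{\sum_{z\in E}w_z\|\phi_z\|\,\|W^\top\phi_z-t_z\|}{\lmin(\hat K)},\qquad
\lmin(\hat K)\ge\max\Bigl(\lambda,\ \lmin(K)-\sum_{z\in E}w_z\|\phi_z\|^2\Bigr).
\]
\end{lemma}
\begin{proof}
Subtracting the two systems gives $\hat K(Z-W)=\sum_{z\in E}w_z\phi_z(W^\top\phi_z-t_z)^\top$. Multiply by $\hat K^{-1}$ and take norms. For the second bound, note that $\hat K\succeq\lambda I$, and that a unit vector $x$ has $x^\top\hat Kx=x^\top Kx-\sum_{z\in E}w_z(\phi_z^\top x)^2$ with $(\phi_z^\top x)^2\le\|\phi_z\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

A stored sum over $S$ becomes the sum over $S'$ when we subtract the terms of $F\cap S$. We use this throughout. It gives the formulas for $W'_h$ and $\bar A'$, and updating all the $G$ and $B$ sums costs $O(|F|d^2)$.

\medskip\noindent\emph{(a)} Diagonalise $G_{L'}=Q\Lambda Q^\top$ in $O(d^3)$ operations. Each $W'_h=Q(\Lambda+\lambda_hI)^{-1}Q^\top B_{L'}$ then costs $O(d^2c)$.

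\medskip\noindent\emph{(b)} Expanding the squares gives the formula for $s_h$, which takes $O(d^2c)$ operations to evaluate. For accuracy, Lemma~\ref{lem:repair} with $\rho=\|\Delta_h\|$ gives the claim about changed predictions, and Lemma~\ref{lem:ridge} for the fit on $L$ gives $\|\Delta_h\|\le\delta_h$. So \eqref{eq:repair} applies with either radius:
\[
N_{V'}(W'_h)=N_{V'}(W_h)+N_{C_h}(W'_h)-N_{C_h}(W_h).
\]
The two counts under $W_h$ are sums of stored bits, so this is the exact rule. The last two terms both lie in $[0,c_h]$. So the new accuracy is within $c_h/|V'|$ of $a_h$, which proves the certificate.

\medskip\noindent\emph{(c) Per-point rule.} For every $X$, identity \eqref{eq:repair} with $S=U'$, $W=W_r$ and $\rho=\|X-W_r\|$ reads
\[
P_{U'}(X)=P_{U'}(W_r)+\sum_{u\in C}\phi_u\bigl(\ell_u(X)-\ell_u(W_r)\bigr)^\top=\hat P .
\]
So each step of the rule sends $X$ to $\Phi'(X)$. It starts at $W'_0$, so it is the recursion \eqref{eq:run} on $D'$.

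\medskip\noindent\emph{(c) Certificate.} Define the frozen run by $Z_0=W'_0$ and $Z_{r+1}=\Phi'(W_r)$. Suppose that some numbers $\rho_r$ satisfy
\begin{equation}\label{eq:test}
\|Z_r-W_r\|\le\rho_r\quad\text{and}\quad\tilde m_r>\sqrt2R\rho_r\qquad(0\le r<k).
\end{equation}
Then every $u\in U$ has $\mu_{W_r}(u)>\sqrt2\rho_r$. Lemma~\ref{lem:repair} gives $\ell_u(Z_r)=\ell_u(W_r)$ and $g_u(Z_r)\ge\tilde m_r-\sqrt2R\rho_r$. Since $\Phi'$ sees only labels,
\[
\Phi'(Z_r)=\Phi'(W_r)=Z_{r+1}.
\]
This is \eqref{eq:run} on $D'$, so $Z_r=W'_r$ for all $r\le k$. The labels and gap bounds just found are therefore those of retraining.

When $h'=h^\star$, the system for $Z_r$ is the system for $W_r$ with the points of $F$ dropped and all other targets kept. So Lemma~\ref{lem:ridge} allows $\rho_r=\delta^{(r)}$ in \eqref{eq:test}; the case $r=0$ is in (b).

The sums cost $O(|F|d^2)$, and the factorisations and least eigenvalues cost $O(d^3)$. For each $r$, the old labels and residuals of the deleted points are recomputed from the stored weights in $O(|F|dc)$ operations, and the solve for $Z_r$ takes $O(d^2c)$. This gives the stated total, and reads only $F$ and $T(D)$.

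\medskip\noindent\emph{(d)} The exact rules above read only $F$ and $T^+(D)$, and return $W'_k=\A(D')$. \citet{ginart} require the output to have the law of $\A(D')$. \citet{sekhari}, at parameters $(0,0)$, require it to have the law of the output for the empty request on $D'$, which is again $\A(D')$. Equality gives both. The sizes follow by counting the listed entries. Part (a), selection by squared error and the worst-case certificate use only $F$ and $T(D)$, which is the last claim. \qed

\subsection{Two by-products}

Neither remark is needed for the theorem.

\begin{remark}[A stronger certificate]\label{rem:stronger}
The argument from \eqref{eq:test} used neither $h'=h^\star$ nor Lemma~\ref{lem:ridge}. So for any $h'$ we may compute the frozen run and take $\rho_r=\|Z_r-W_r\|$. Each norm costs $O(d^2c)$, using the smaller of the two Gram matrices of $Z_r-W_r$, so the cost bound is unchanged. When $h'=h^\star$ we have $\rho_r\le\delta^{(r)}$, so this test passes whenever the original does.

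The converse fails. Take $d=1$, $c=k=2$, one candidate, $\lambda=w=1$, all features equal to $1$, and one pool point. Let $L$ have $4m$ points of class~1 and $2m$ of class~2, and delete half of each class. For $r=0,1$,
\[
W_r=\frac{(4m+r,\ 2m)}{6m+1+r},\qquad Z_r=\frac{(2m+r,\ m)}{3m+1+r}.
\]
Both tend to $(\frac23,\frac13)$ as $m\to\infty$. With $\tilde m_r$ equal to the true gap, $\tilde m_r\to\frac13$ and $\rho_r\to0$, so \eqref{eq:test} holds for large $m$. But $\sqrt2R\delta^{(1)}\to\frac89>\frac13$, so the original test fails.
\end{remark}

\begin{remark}[Later requests]
Identity \eqref{eq:repair} stays true if $C$ is enlarged within $S$, so the stored margins need only be lower bounds. By Lemma~\ref{lem:repair}, a point that was not rescored can keep its old bound minus $\sqrt2\rho$. This is the update that \citet{source} use for a sequence of requests.
\end{remark}

\section{Novelty audit}

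Table~\ref{tab:novelty} separates what is borrowed from what is added.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{2.6cm}p{2.3cm}p{10.4cm}@{}}
\toprule
item & status & closest earlier work\\\midrule
Theorem~\ref{thm:main} & known & Statement, algorithms and constants are from \citet{source}.\\
Lemma~\ref{lem:repair} & known idea & Margin screening \citep{koc,okumura}. The multiclass estimate with $\sqrt2$ is in \citet{source}.\\
Lemma~\ref{lem:ridge} & known & The classical residual bound, used in this form by \citet{source}.\\
Frozen run & new use & The same linear systems occur inside the induction step of \citet{source}. We define them in advance and verify them by substitution, in the manner of \citet{wainwright}, \citet{ginart} and \citet{song}.\\
Remark~\ref{rem:stronger} & new to our knowledge & \citet{source} use exact distances for selection and for the per-point rule. Their worst-case certificate uses $\delta^{(r)}$ and assumes $h'=h^\star$.\\
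\bottomrule
\end{tabular}
\caption{The origin of each part of this paper.}\label{tab:novelty}
\end{table}

\end{document}
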